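\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\s}{\bm{s}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vt}{\bm{\vartheta}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\I}{\bm{I}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}

\title{Online Optimization with an Unknown Internal Model:\\
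Linear Convergence and the Price of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online optimization problems whose minimizer obeys an unknown linear recurrence, with one gradient evaluation per time step. The self-identifying algorithm of van Weerelt, Zhang, Zhang and Bastianello comes with an asymptotic guarantee for quadratic costs with a fixed Hessian, a model of known order, and persistent excitation. We remove these three requirements and obtain a linear rate. Our algorithm predicts the next over-relaxed gradient step by normalized recursive least squares. The costs may be any smooth strongly convex functions with condition number $\kappa$, and their shape may change arbitrarily at each step. For a marginally stable model of unknown order $m$, the tracking error decays at rate $\rho^{1/(2m)}$, where $\rho=(\kappa-1)/(\kappa+1)$. Given a bound on $m$, every slower rate is attained with a constant independent of the model and of the dimension, and a periodically restarted variant tolerates changing models and inexact gradients. Lower bounds for all deterministic algorithms show that the rate is asymptotically exact as $\kappa\to1$, although a known model allows the rate $\rho^{1/m}$, and that its exponent is within a factor of two of the best dimension-free one for every $\kappa$.
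\end{abstract}

\noindent\textbf{Keywords:} online optimization, internal model principle, system identification, recursive least squares, lower bounds

\section{Introduction}

In control, signal processing and learning from streaming data, decisions often have to be made while the cost is changing \citep{simonetto}. The task is then to track
\begin{equation}\label{eq:problem}
  \x_k^*=\argmin_{\x\in\R^n}f_k(\x),\qquad k\in\N=\{0,1,\dots\}.
\end{equation}
\emph{Unstructured} methods, such as online gradient descent (OGD), ignore how the problem evolves, and they generally leave a persistent error. \emph{Structured} methods can remove this error by embedding a model of the evolution.

For quadratic costs and a known linear model, such a design was given by \citet{bastianello}. Let $m$ be the order of the model, $\kappa$ the condition number, and $\rho=(\kappa-1)/(\kappa+1)$. For modes on the unit circle, \citet{vanscoy25} showed that linear algorithms of minimal order cannot converge faster than $\rho^{1/m}$. \citet{wu} gave a bound for linear algorithms of any order under polynomial drift. For smooth strongly convex costs, \citet{vanscoy26} synthesize algorithms from a known exosystem, and list the online estimation of the model as an extension.

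Less is available when the model is unknown. The closest work is that of \citet{simbo}, whose algorithm SIMBO identifies the model by recursive least squares (RLS) and computes a controller from the estimate. Their Proposition~1 states that the tracking error tends to zero if the cost is quadratic with a fixed Hessian and its linear term is persistently exciting of order $m$. The algorithm uses $m$, and no rate is given for the tracking error. \citet{tripathi25,tripathi26} identify the dynamics of costs that are linear combinations of known functions, under rank or excitation conditions.

These methods rely on a fixed parametric form of the gradient. If the shape of $f_k$ changes freely, a gradient locates $\x_k^*$ only up to an error proportional to the current tracking error. Accurate identification then requires accurate tracking, and conversely. We show that this loop converges from any initialization, and make the following contributions.
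\begin{itemize}
\item We design an algorithm that knows only the strong convexity and smoothness constants. For all smooth strongly convex costs whose minimizers follow a marginally stable model of order $m$, it achieves
\[
  \limsup_{k\to\infty}\norm{\x_k-\x_k^*}^{1/k}\le\rho^{1/(2m)}
\]
with no excitation condition. Given a bound on $m$, we also prove a non-asymptotic estimate that is uniform over all models and dimensions (Proposition~\ref{pr:main}).
\item We prove that a periodically restarted variant is input-to-state stable with respect to gradient errors and deviations from the model. This covers models that switch or drift (Proposition~\ref{pr:robust}).
\item We prove lower bounds for all deterministic algorithms. They show that the exponent $1/(2m)$ cannot be increased uniformly in $\kappa$, and that well-conditioned problems are strictly harder when the model is unknown (Proposition~\ref{pr:lower}).
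\end{itemize}

Several of our tools have a history. Normalizing an estimator by a dynamic signal is standard in robust adaptive control \citep{ioannou}. The product of the unstable roots determines the tolerable sector uncertainty for a known plant \citep{elia,fu}. Log-determinant estimates for least squares go back to \citet{lai}. Autoregressive least squares has been used to predict unknown marginally stable systems under exogenous noise \citep{ghai,tsiamis,pai}, and the first two of these works use the recurrence to control a new regressor through earlier ones. Restarts triggered by a loss budget appear, for example, in \citet{ranmilo}. The main new step is Lemma~\ref{le:energy}, a uniform energy bound for RLS when the noise is generated by its own prediction errors.

\section{Problem Formulation}\label{sec:problem}

At time $k$ the algorithm chooses $\x_k$ from the past data and then observes $\nabla f_k(\x_k)$. It makes no other query.

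\begin{assumption}[Costs]\label{as:cost}
Each $f_k$ is $\lmin$-strongly convex and $\lmax$-smooth, with known $0<\lmin<\lmax$.
\end{assumption}

We write $\kappa=\lmax/\lmin$ and $\rho=(\kappa-1)/(\kappa+1)$. Costs at different times are related only through their minimizers.

\begin{assumption}[Model of $\x_k^*$]\label{as:model}
There is an unknown real polynomial $B_D(z)=z^m+\sum_{i=0}^{m-1}d_iz^i$, $m\ge1$, such that for all $k\in\N$
\begin{equation}\label{eq:model}
  \x_{k+m}^*+\sum_{i=0}^{m-1}d_i\x_{k+i}^*=\bm 0 .
\end{equation}
\end{assumption}

Let $z_1,\dots,z_m$ be the roots of $B_D$. We call the model \emph{marginally stable} if all $|z_i|\le1$. Repeated roots are allowed, so $\x_k^*$ may grow polynomially. The model need not be minimal, so $m$ may be any upper bound on the true order. Define
\begin{equation}\label{eq:rate}
  M(r)=\prod_{i=1}^m\max\{1,|z_i|/r\},\qquad
  r_\star=\inf\{r>0:\ \rho M(r)^2<1\}.
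\end{equation}
For a marginally stable model $r_\star\le\rho^{1/(2m)}$.

This setting contains that of \citet{simbo}, where $f_k(\x)=\frac12\x^\top\bm A\x+\x^\top\bm b_k$ and $\bm b_k$ has a proper rational $\mathcal Z$-transform with denominator $B_D$. Indeed, $\x_k^*=-\bm A^{-1}\bm b_k$ then satisfies \eqref{eq:model} once the first time step is discarded.\footnote{Their condition on the roots is printed in terms of real parts. Its stated purpose is to exclude unstable modes, and their examples have roots on the unit circle, so we read it as marginal stability.}

\section{Proposed Algorithm}\label{sec:algorithm}

Like SIMBO, the algorithm has an initialization phase followed by continual RLS. It differs in that it neither estimates $B_D$ nor computes a controller: the decision is the RLS prediction of the next gradient step. Define
\begin{equation}\label{eq:step}
  h=\frac12\Big(\frac1{\lmin}+\frac1{\lmax}\Big),\qquad
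  \y_k=\x_k-h\nabla f_k(\x_k),\qquad
  \eps_k=\y_k-\x_k .
\end{equation}
For $\kappa>3$ this step-size exceeds the stability limit $2/\lmax$ of OGD. We choose it for the following property, which is all that our convergence proofs use about the costs.

\begin{lemma}\label{le:sector}
Under Assumption~\ref{as:cost}, $\norm{\y_k-\x_k^*}\le\rho\norm{\eps_k}$. In particular,
$(1-\rho)\norm{\eps_k}\le\norm{\x_k-\x_k^*}\le(1+\rho)\norm{\eps_k}$.
\end{lemma}

\begin{proof}
Let $\e=\x_k-\x_k^*$ and $\g=\nabla f_k(\x_k)$. By \citet[Theorem~2.1.12]{nesterov},
\begin{equation}\label{eq:sector}
  \lmin\lmax\norm{\e}^2-(\lmin+\lmax)\,\g^\top\e+\norm{\g}^2\le0 .
\end{equation}
Since $h^2-1/(\lmin\lmax)=\rho^2h^2$, this is equivalent to $\norm{\e-h\g}\le\rho\norm{h\g}$.
\end{proof}

\subsection{System identification routine}

A \emph{run} has a memory $N\ge2$, a starting time $t\ge2N$, a target rate $r>0$ and an offset $\sigma>0$. Its regressor is
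\[
  \Ph_k=[\,r\y_{k-1},\ r^2\y_{k-2},\ \dots,\ r^N\y_{k-N}\,]\in\R^{n\times N}.
\]

\subsubsection*{Phase 1: initialization}
The run starts from the data of the preceding $2N$ steps. The decisions at those steps are arbitrary; they may come from OGD or from an earlier run. Set
\begin{equation}\label{eq:init}
\begin{aligned}
  Q&=\sum_{i=t-2N}^{t-1}r^{2(t-1-i)}\norm{\eps_i}^2,&
  \V_{t-1}&=\rho^2\I+\frac1{\nu_{t-1}}\sum_{i=t-N}^{t-1}r^{2(t-1-i)}\Ph_i^\top\Ph_i,\\
  \nu_{t-1}&=\sigma+Q,&
  \hat\bt_t&=\frac{\V_{t-1}^{-1}}{\nu_{t-1}}\sum_{i=t-N}^{t-1}r^{2(t-1-i)}\Ph_i^\top\y_i .
\end{aligned}
\end{equation}

\subsubsection*{Phase 2: prediction and continual identification}
For $k\ge t$, play $\x_k=\Ph_k\hat\bt_k$, evaluate \eqref{eq:step}, and update
\begin{equation}\label{eq:rls}
  \nu_k=r^2\nu_{k-1}+\norm{\eps_k}^2,\qquad
  \V_k=\V_{k-1}+\frac{\Ph_k^\top\Ph_k}{\nu_k},\qquad
  \hat\bt_{k+1}=\hat\bt_k+\frac{\V_k^{-1}\Ph_k^\top\eps_k}{\nu_k}.
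\end{equation}
Samples thus receive more weight when the recent gradients are small, which by Lemma~\ref{le:sector} is when they are accurate. A step costs $O(nN^2+N^3)$ arithmetic operations.

\subsection{Algorithm overview}

We arrange runs in three ways.

The \emph{fixed} algorithm consists of one infinite run with $t=2N$.

The \emph{self-tuning} algorithm has no parameters other than $\lmin$ and $\lmax$. The decisions $\x_0,\dots,\x_3$ are arbitrary. Stage $j\ge2$ consists of the times $j^2\le k<(j+1)^2$, and all its runs use $N=N_j=1+\lceil\log j\rceil$ and $\sigma=e^{-j^3}$. (Logarithms are natural.) The stage begins with a new run with $r=1/N_j$. A run started at $t$ is aborted after the first step $k$ at which
\begin{equation}\label{eq:abort}
  \nu_k>e^{\sqrt j}\,r^{2(k-t+1)}\nu_{t-1}.
\end{equation}
If the stage is not over, a new run then starts at $k+1$, with $r$ increased by $1/N_j$.

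The \emph{periodic} algorithm keeps $N$ and $r$ fixed and starts run $j\in\N$ at $t_j=2N+jT$, for an integer $T\ge1$. With $Q_j$ the value of $Q$ in \eqref{eq:init}, its offset is
\begin{equation}\label{eq:offset}
  \sigma_j=r^{2jT}+Q_j+\min_{\norm{\vt}\le1/\rho}\ \sum_{i=t_j-N}^{t_j-1}r^{2(t_j-1-i)}\norm{\y_i-\Ph_i\vt}^2 .
\end{equation}

\section{Convergence Analysis}\label{sec:convergence}

For $N\ge2$ and $\delta\in(0,1)$ let
\begin{equation}\label{eq:constant}
  \bar Z=\frac{8N}{\delta^2}\log\frac{8N}{\delta^2},\qquad
  C(N,\delta)=\Big(\frac{48\kappa^2(2+\bar Z)}{\rho}\Big)^{\bar Z}.
\end{equation}
Our main result is the following.

\begin{proposition}\label{pr:main}
Let Assumptions~\ref{as:cost} and~\ref{as:model} hold.
\begin{enumerate}
\item[(i)] The self-tuning algorithm satisfies
\[
  \limsup_{k\to\infty}\norm{\x_k-\x_k^*}^{1/k}\le r_\star ,
\]
even if \eqref{eq:model} holds only from some unknown time onward. For a marginally stable model the rate is therefore at most $\rho^{1/(2m)}$.
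\item[(ii)] Let the model be marginally stable and let $\eta\in(0,1)$. Take $r=\rho^{(1-\eta)/(2m)}$ and $N=m\ell$, where the integer $\ell\ge2$ satisfies
$(2+\log\ell)/\ell\le\eta\log(1/\rho)/(2m)$.
Then, with $C=C(N,1-\rho^\eta)$, the fixed algorithm satisfies
\begin{equation}\label{eq:uniform}
  \norm{\x_k-\x_k^*}^2\le C\,r^{2(k-2N+1)}\Big(4\sigma+\kappa^2\sum_{i=0}^{2N-1}\norm{\x_i-\x_i^*}^2\Big),\qquad k\ge2N .
\end{equation}
\end{enumerate}
\end{proposition}

Part (i) also gives exact tracking of exponentially growing minimizers whenever $\rho M(1)^2<1$. In part (ii), $C$ does not depend on $n$, on the amplitudes of the modes, or on the separation of the roots. Since $\log(1/\rho)\ge2/\kappa$, a memory $N=O\big(\frac{m^2\kappa}{\eta}\log\frac{2m\kappa}{\eta}\big)$ suffices, and accuracy $\epsilon$ is reached after $\frac{m\kappa}{1-\eta}\log\frac1\epsilon+O(1)$ steps as $\epsilon\to0$.

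As an illustration, the quadratic test problems of \citet{simbo} have $\kappa=5$. Part (i) gives rates below $0.904$ for the sine and the ramp, $0.935$ for the squared sine, and $0.951$ for the sine plus ramp. The same rates hold for any other costs with these minimizers and these values of $\lmin,\lmax$.

\subsection{Analysis of one run}\label{sec:run}

We compare RLS with a fixed predictor, which is used only in the analysis. Polynomials with a prescribed zero and a small maximum on the unit circle are classical \citep{lachance}. The following elementary construction is enough here.

\begin{lemma}\label{le:filter}
Let $r>0$, $N\ge2m$, $\ell=\lfloor N/m\rfloor$, and
\begin{equation}\label{eq:gamma}
  \gamma\ge M(r)\exp\Big(\frac{m(2+\log\ell)}{2\ell}\Big).
\end{equation}
There is $\bt\in\R^N$ such that $S(q)=1-\sum_{i=1}^N\theta_iq^i$ is divisible by $\prod_{i=1}^m(1-z_iq/r)$ and $|S(q)|\le\gamma$ for $|q|=1$.
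\end{lemma}

\begin{proof}
Let $\tau=\ell^{-1/\ell}$. For a root $z_i$ put $a=z_i/r$, $R=\max\{1,|a|\}$, $c=a/R^2$, and
\[
  P_i(q)=(1-aq)\,\frac{1-(\tau cq)^\ell}{1-\tau cq}.
\]
This is a polynomial of degree at most $\ell$ with $P_i(0)=1$. We have $|c|\le1$, and $|1-aq|=R|1-cq|$ for $|q|=1$. The map $u\mapsto(1-u)/(1-\tau u)$ sends the closed unit disc onto the disc with diameter $[0,2/(1+\tau)]$, and $2/(1+\tau)\le\tau^{-1/2}$. Hence on the unit circle
\[
  |P_i(q)|\le R\,\tau^{-1/2}(1+1/\ell)\le R\exp\Big(\frac{2+\log\ell}{2\ell}\Big).
\]
Take $S=\prod_iP_i$. It is real because conjugate roots give conjugate factors.
\end{proof}

We let $q$ act as the unit delay, so that $(S\bu)_k=\bu_k-\sum_i\theta_i\bu_{k-i}$. Parseval's identity gives $1+\norm{\bt}^2\le\gamma^2$. Moreover, for any vectors $\bu_j,\dots,\bu_K$ and nonincreasing weights $a_k\ge0$,
\begin{equation}\label{eq:gain}
  \sum_{k=j+N}^Ka_k\norm{(S\bu)_k}^2\le\gamma^2\sum_{k=j}^Ka_k\norm{\bu_k}^2 .
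\end{equation}
For constant weights this follows from Parseval's identity after extending $\bu$ by zero. The general case follows because nonincreasing weights are nonnegative combinations of indicators of initial segments.

\paragraph{Rescaling.}
Fix a run with $N\ge2m$, and let $\gamma,\bt,S$ be as in Lemma~\ref{le:filter}. Shift time so that $t=2N$, and let $K$ be any time in the run. Write $\y_k=\s_k+\w_k$ for $0\le k\le K$, where $\s$ is some solution of the recurrence \eqref{eq:model}. \emph{In the rest of Section~\ref{sec:run}, the symbols $\y_k,\eps_k,\s_k,\w_k,\Ph_k$ denote the original quantities multiplied by $r^{-(k-t+1)}$.} Then $\Ph_k=[\y_{k-1},\dots,\y_{k-N}]$, and the divisibility in Lemma~\ref{le:filter} gives $(S\s)_k=\bm0$ for $k\ge N$. Thus
\[
  \bv_k:=\y_k-\Ph_k\bt=(S\y)_k=(S\w)_k,\qquad k\ge N .
\]
Define
\[
  E_k=\sigma+\sum_{i=0}^k\norm{\eps_i}^2,\qquad
  a_k=\frac1{E_{\max\{k,2N-1\}}},\qquad
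  \zeta_k=a_k\norm{\eps_k}^2\le1,\qquad
  Z_k=\sum_{i=2N}^k\zeta_i .
\]
The weights $a_k$ are nonincreasing, and
\begin{equation}\label{eq:Enu}
  E_k=r^{-2(k-t+1)}\nu_k,\qquad k\ge t-1 .
\end{equation}
By \eqref{eq:init} and \eqref{eq:rls}, for $k\ge2N-1$ we have $\V_k=\rho^2\I+\sum_{i=N}^ka_i\Ph_i^\top\Ph_i$, and $\hat\bt_{k+1}$ minimizes
\[
  J_k(\vt)=\rho^2\norm{\vt}^2+\sum_{i=N}^ka_i\norm{\y_i-\Ph_i\vt}^2 .
\]
Let $J_k^*$ be the minimum value. For $k\ge2N$, the increment $J_k^*-J_{k-1}^*$ is the minimum over $\bu$ of $\bu^\top\V_{k-1}\bu+a_k\norm{\eps_k-\Ph_k\bu}^2$. Therefore
\begin{equation}\label{eq:increment}
  J_k^*-J_{k-1}^*=a_k\,\eps_k^\top\big(\I+a_k\Ph_k\V_{k-1}^{-1}\Ph_k^\top\big)^{-1}\eps_k\le\zeta_k .
\end{equation}
We will assume that, for some $\Delta\ge0$,
\begin{equation}\label{eq:H}
  \Big(\sum_{i=0}^k\norm{\w_i}^2\Big)^{1/2}\le\rho F_k,\qquad F_k:=\sqrt{E_k}+\Delta,\qquad 0\le k\le K .
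\end{equation}
If the minimizers follow the model, we take them as the solution $\s$, and Lemma~\ref{le:sector} gives \eqref{eq:H} with $\Delta=0$.

The first estimate limits the growth in a single step, for any target rate.

\begin{lemma}\label{le:step}
If \eqref{eq:H} holds, then $F_k\le2\kappa\gamma\big(1+\sqrt{J_{k-1}^*}\big)F_{k-1}$ for $2N\le k\le K$.
\end{lemma}

\begin{proof}
Fix $k$, write $J=J_{k-1}^*$, and let $\hat S(q)=1-\sum_i\hat\theta_{k,i}q^i$, with the coefficients frozen at time $k$. Then $(\hat S\y)_k=\eps_k$, and $S\hat S=\hat SS$ gives
\[
  \eps_k=\sum_{i=1}^N\theta_i(\hat S\y)_{k-i}+\bv_k-\sum_{i=1}^N\hat\theta_{k,i}\bv_{k-i}.
\]
From $J_{k-1}(\hat\bt_k)=J$ we get $\sum_{i=1}^N\norm{(\hat S\y)_{k-i}}^2\le JE_{k-1}$ and $\norm{\hat\bt_k}\le\sqrt J/\rho$. From \eqref{eq:gain} and \eqref{eq:H} we get $\sum_{i=1}^N\norm{\bv_{k-i}}^2\le\gamma^2\rho^2F_{k-1}^2$. Also $\bv_k=\w_k-\sum_i\theta_i\w_{k-i}$ has norm at most $\rho F_k+\gamma\rho F_{k-1}$. By the Cauchy--Schwarz inequality,
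\[
  F_k-F_{k-1}\le\norm{\eps_k}\le\rho F_k+\gamma(1+2\sqrt J)F_{k-1}.
\]
The claim follows since $\gamma\ge1$ and $1/(1-\rho)\le\kappa$.
\end{proof}

The second estimate bounds the total energy when $\rho\gamma^2<1$. One factor $\gamma$ is the gain of the fixed predictor. The other bounds the effect of not knowing it.

\begin{lemma}\label{le:energy}
Let \eqref{eq:H} hold with $\Delta=0$. Then
\begin{equation}\label{eq:J}
  J_k^*\le\rho^2\gamma^2(2+Z_k),\qquad 2N-1\le k\le K .
\end{equation}
If moreover $\delta:=1-\rho^2\gamma^4>0$, then $E_K\le C(N,\delta)\,E_{2N-1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the loss of the fixed predictor.}
Summation by parts in \eqref{eq:H} gives, for $k\ge2N-1$,
\[
  \sum_{i=0}^ka_i\norm{\w_i}^2\le\rho^2\Big(a_0\sigma+\sum_{i=0}^ka_i\norm{\eps_i}^2\Big)=\rho^2(1+Z_k).
\]
By \eqref{eq:gain},
\begin{equation}\label{eq:v}
  \sum_{i=N}^ka_i\norm{\bv_i}^2\le\rho^2\gamma^2(1+Z_k).
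\end{equation}
Since $J_k^*\le J_k(\bt)$ and $\norm{\bt}\le\gamma$, this proves \eqref{eq:J}. From now on let $\delta>0$ and $Z=Z_K$.

\emph{Step 2: the size of a new regressor.}
For $k\ge2N$ define
\[
  \Ps_k=\Ph_k-\sum_{i=1}^N\theta_i\Ph_{k-i}=[\bv_{k-1},\dots,\bv_{k-N}],\qquad
  \W_k=\rho^2\I+\gamma^{-2}\sum_{i=2N}^ka_i\Ps_i^\top\Ps_i ,
\]
with $\W_{2N-1}=\rho^2\I$. For each $\bu\in\R^N$, apply \eqref{eq:gain} to the sequence $(\Ph_i\bu)_{i\ge N}$. This shows that $\W_k\preceq\V_k$. Using the operator norm, put
\[
  \alpha_k=\sqrt{a_k}\,\norm{\Ph_k\V_{k-1}^{-1/2}},\qquad
  \beta_k=\gamma^{-1}\sqrt{a_k}\,\norm{\Ps_k\W_{k-1}^{-1/2}} .
\]
Since $a_k\le a_{k-i}$, every $\bu\in\R^N$ satisfies
\[
  \sqrt{a_k}\norm{\Ph_k\bu}
  \le\norm{\bt}\Big(\sum_{i=1}^Na_{k-i}\norm{\Ph_{k-i}\bu}^2\Big)^{1/2}+\sqrt{a_k}\norm{\Ps_k\bu}
  \le(\norm{\bt}+\gamma\beta_k)\,(\bu^\top\V_{k-1}\bu)^{1/2}.
\]
Hence $\alpha_k\le\norm{\bt}+\gamma\beta_k$, and
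\[
  \sqrt{1+\alpha_k^2}\le\sqrt{1+\norm{\bt}^2}+\gamma\beta_k\le\gamma(1+\beta_k).
\]
The increment in \eqref{eq:increment} is at least $\zeta_k/(1+\alpha_k^2)$. Summing over $k$ and using \eqref{eq:J}, we obtain
\begin{equation}\label{eq:sum1}
  \sum_{k=2N}^K\frac{\zeta_k}{(1+\beta_k)^2}\le\gamma^2J_K^*\le(1-\delta)(2+Z).
\end{equation}

\emph{Step 3: a bound on $Z$.}
The matrix $\W_K$ involves only the residuals $\bv_k$, so it is unaffected by the size of $\s$. Each $\bv_k$ occurs in at most $N$ of the matrices $\Ps_i$, all with $i>k$. Thus \eqref{eq:v} gives $\operatorname{tr}\W_K\le N\rho^2(2+Z)$. We also have $\det\W_k\ge(1+\beta_k^2)\det\W_{k-1}$ and $\det\W_K\le(\operatorname{tr}\W_K/N)^N$. Therefore
\begin{equation}\label{eq:sum2}
  \sum_{k=2N}^K\log(1+\beta_k^2)\le N\log(2+Z).
\end{equation}
For $\beta\ge0$,
\[
  1-\frac1{(1+\beta)^2}\le\frac{2\beta}{1+\beta}\le\frac{2\beta}{\sqrt{1+\beta^2}}\le2\sqrt{\log(1+\beta^2)} .
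\]
Combine this with \eqref{eq:sum1}, \eqref{eq:sum2}, the Cauchy--Schwarz inequality and $\zeta_k^2\le\zeta_k$. The result is
\[
  \delta Z\le2+2\sqrt{ZN\log(2+Z)}\le2+\frac{\delta Z}2+\frac{2N}\delta\log(2+Z).
\]
Put $B=4N/\delta^2$, so that $Z\le4/\delta+B\log(2+Z)$. By concavity of the logarithm, $B\log(2+Z)\le B\log(2B)+1+Z/2-B$. Since $B\ge1+4/\delta$, we conclude that $Z\le2B\log(2B)=\bar Z$.

\emph{Step 4: a bound on $E_K$.}
We now have $\gamma^2<1/\rho$ and, by \eqref{eq:J}, $J_k^*\le2+\bar Z$. Lemma~\ref{le:step} gives
\[
  u_k:=E_k/E_{k-1}\le G:=16\kappa^2(2+\bar Z)/\rho .
\]
For $u\ge1$, the inequality $\log u\le u-1$ is equivalent to $\log u\le(1-1/u)(1+\log u)$. Since $1-1/u_k=\zeta_k$, we get $\log u_k\le\zeta_k\log(3G)$. Summing over $k$ gives $E_K/E_{2N-1}\le(3G)^{\bar Z}=C(N,\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:main}}

We return to the original signals and time index. For a run started at $t$, $E_k$ is given by \eqref{eq:Enu}.

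\begin{proof}[Proof of (ii)]
We have $M(r)^2\le r^{-2m}=\rho^{\eta-1}$. By the choice of $\ell$, \eqref{eq:gamma} holds with $\gamma^2=\rho^{\eta/2-1}$, and then $\delta=1-\rho^\eta$. Lemma~\ref{le:energy} gives
\[
  \norm{\eps_k}^2\le\nu_k\le C\,r^{2(k-2N+1)}\Big(\sigma+\sum_{i=0}^{2N-1}\norm{\eps_i}^2\Big).
\]
Now \eqref{eq:uniform} follows from Lemma~\ref{le:sector} and $(1+\rho)/(1-\rho)=\kappa$.
\end{proof}

\begin{proof}[Proof of (i)]
Fix $R>R'>r_\star$. Since $M$ is nonincreasing, we can fix $\gamma_0$ with $M(R')<\gamma_0<\rho^{-1/2}$. Below, $j$ is sufficiently large, and the implied constants do not depend on $j$. In particular $N_j\ge2m$, and the minimizers follow the model at all the times used in stage $j$. So \eqref{eq:H} holds with $\Delta=0$ in every run of the stage.

\emph{The number of runs.}
If $r\ge R'$, then \eqref{eq:gamma} holds with $\gamma=\gamma_0$. Since
\[
  \log C(N_j,1-\rho^2\gamma_0^4)=O(N_j\log^2N_j)<\sqrt j,
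\]
Lemma~\ref{le:energy} shows that such a run is never aborted. As $1/N_j\le R-R'$, every run of the stage has $1/N_j\le r\le R$. There are therefore at most $RN_j$ runs.

\emph{The growth in one run.}
In every run, \eqref{eq:gamma} holds with some $\gamma=O(N_j^m)$. A run has at most $2j+1$ steps, so $J_k^*\le\gamma^2(2j+3)$ by \eqref{eq:J}. By Lemma~\ref{le:step}, one step multiplies $E_k$ by at most a polynomial in $j$. By the rule \eqref{eq:abort}, $E_k\le e^{\sqrt j}E_{t-1}$ before the last step of the run. Hence $E_k\le e^{2\sqrt j}E_{t-1}$ throughout the run.

\emph{The total growth.}
Let $A_k=\max\{1,\max_{i\le k}R^{-2i}\norm{\eps_i}^2\}$. A run of stage $j$ started at $t$ has $\sigma=e^{-j^3}\le R^{2(t-1)}$ and $r\le R$. So \eqref{eq:init} gives $\nu_{t-1}\le(2N_j+1)R^{2(t-1)}A_{t-1}$, and throughout the run
\[
  \norm{\eps_k}^2\le\nu_k\le e^{2\sqrt j}(2N_j+1)R^{2k}A_{t-1}.
\]
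Thus $\log A_k$ increases by $O(\sqrt j)$ in each run, and by $O(\sqrt j\log j)$ in stage $j$. Summing over $j\le\sqrt k$ gives $\log A_k=O(k^{3/4}\log k)$. By Lemma~\ref{le:sector}, $\norm{\x_k-\x_k^*}\le R^ke^{o(k)}$. Finally let $R\downarrow r_\star$.
\end{proof}

\subsection{Changing models and inexact gradients}

\citet{simbo} handle changes of the model by a heuristic restart, which they test numerically. The periodic algorithm admits a guarantee. We drop Assumption~\ref{as:model}, and let the oracle return $\nabla f_k(\x_k)+\bm n_k$, which replaces the gradient in \eqref{eq:step}.

For each $j\in\N$, let $\s^{(j)}$ be any solution of any marginally stable model of order $m$. The model may depend on $j$. Put
\[
  \xi_j=\max_{jT\le k<t_{j+1}}\big(\norm{\x_k^*-\s_k^{(j)}}+2h\norm{\bm n_k}\big).
\]
The algorithm does not know these numbers.

\begin{proposition}\label{pr:robust}
Let Assumption~\ref{as:cost} hold, and let $r,N,C$ be as in Proposition~\ref{pr:main}(ii). Take $\bar r\in(r,1)$ and $T$ with $6Cr^{2T}\le\bar r^{2T}$. There is a constant $c$, depending only on $\kappa,m,\eta,N,\bar r,T$, such that the periodic algorithm satisfies
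\[
  \norm{\x_k-\x_k^*}^2\le c\Big(\bar r^{2jT}(1+Q_0)+\sum_{i=0}^j\bar r^{2(j-i)T}\xi_i^2\Big),\qquad t_j\le k<t_{j+1}.
\]
\end{proposition}

\begin{proof}
Consider run $j$, with $\s=\s^{(j)}$ and $\gamma^2=\rho^{\eta/2-1}$. The constants $c_1,c_2,c_3$ below depend on the same quantities as $c$. Lemma~\ref{le:sector}, applied to the exact gradient, gives
\[
  \norm{\y_k-\s_k}\le\rho\norm{\eps_k}+\xi_j,\qquad
  \norm{\x_k-\x_k^*}\le2\norm{\eps_k}+\xi_j .
\]
Set $\Delta=\xi_j\,r^{-T}\sqrt{2N+T}/\rho$. By the triangle inequality, the left side of \eqref{eq:H} is at most
\begin{equation}\label{eq:slack}
  \rho\big(\sqrt{E_k-\sigma_j}+\Delta\big),
\end{equation}
so \eqref{eq:H} holds. By \eqref{eq:offset}, $\sigma_j\le E_{t_j-1}\le2\sigma_j$. Evaluating $J_{t_j-1}$ at the minimizer in \eqref{eq:offset} gives $J_{t_j-1}^*\le2$. Hence $J_k^*\le2+T$ throughout the run, by \eqref{eq:increment}. Applying Lemma~\ref{le:step} at most $T$ times gives
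\begin{equation}\label{eq:crude}
  \sqrt{E_k}\le c_1(\sqrt{\sigma_j}+\Delta),\qquad c_1\ge1 .
\end{equation}

Suppose first that $5c_1\Delta\le\sqrt{\sigma_j}$. Then \eqref{eq:crude} gives $2\Delta\sqrt{E_k}+\Delta^2\le\sigma_j$, so \eqref{eq:slack} is at most $\rho\sqrt{E_k}$. Thus \eqref{eq:H} also holds with $\Delta$ replaced by $0$, and Lemma~\ref{le:energy} gives $E_k\le2C\sigma_j$. In the opposite case, \eqref{eq:crude} gives $E_k\le c_2\xi_j^2$.

Next, $\bt$ is feasible in \eqref{eq:offset}, because $\norm{\bt}\le\gamma\le1/\rho$. By \eqref{eq:gain} and \eqref{eq:slack},
\[
  \sigma_j\le r^{2jT}+Q_j+\gamma^2\rho^2\big(\sqrt{Q_j}+\Delta\big)^2\le r^{2jT}+3Q_j+2\Delta^2 .
\]
In both cases, then, $\norm{\eps_k}^2\le E_k\le6C(Q_j+r^{2jT})+c_3\xi_j^2$ throughout the run. Since $Q_{j+1}\le\nu_{t_{j+1}-1}=r^{2T}E_{t_{j+1}-1}$, with $\nu$ and $E$ those of run $j$, we obtain
\[
  Q_{j+1}\le\bar r^{2T}(Q_j+r^{2jT})+c_3\xi_j^2 .
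\]
Iterating this inequality and using $\sum_i(r/\bar r)^{2iT}<\infty$ proves the claim.
\end{proof}

With exact gradients, an isolated switch of the model affects only the $\xi_j$ whose windows contain it, and its effect then decays geometrically. Exact tracking is also possible for trajectories that follow no fixed model. For example, let $\x_k^*=\sin(k^{3/2})\bm1$ and $m=2$. On a window of fixed length the phase is within $O(k^{-1/2})$ of an affine function. So $\xi_j=O(j^{-1/2})$, and the tracking error is $O(k^{-1/2})$.

\section{Lower Bounds}\label{sec:lower}

We now compare Proposition~\ref{pr:main} with arbitrary deterministic algorithms, in which $\x_k$ is any function of the previous gradients and of $n,m,\lmin,\lmax$. The hard instances are
\begin{equation}\label{eq:quadratic}
  f_k(\x)=\tfrac12(\x-\x_k^*)^\top\bm A_k(\x-\x_k^*),\qquad \lmin\I\preceq\bm A_k\preceq\lmax\I .
\end{equation}
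Their Hessians vary in time, and we make no optimality claim for a fixed Hessian. Part (ii) below adapts to periodic minimizers the known fact that gradient descent cannot be accelerated under sector-type conditions \citep{guille}. Part (i) is specific to an unknown model.

\begin{proposition}\label{pr:lower}
Fix $m\ge1$ and a deterministic algorithm.
\begin{enumerate}
\item[(i)] Let $n\ge1$ and let $r>0$ satisfy
\begin{equation}\label{eq:lower}
  r^m<\frac{\sqrt\rho}{\sqrt\rho+\sqrt{1+2\rho}} .
\end{equation}
There is a problem \eqref{eq:quadratic}, with bounded minimizers following a marginally stable model of order $m$, for which $\inf_kr^{-k}\norm{\x_k-\x_k^*}>0$.
\item[(ii)] Let $K\in\N$ and $n\ge2K+3$. There is a problem \eqref{eq:quadratic}, with $B_D(z)=z^m-1$ and $\norm{\x_k^*}=1$, for which $\norm{\x_k-\x_k^*}\ge\rho^{\lfloor k/m\rfloor}$ for all $k\le K$.
\end{enumerate}
\end{proposition}

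\begin{proof}[Proof of (i)]
It suffices to treat $n=1$, since the other coordinates can be given the fixed cost $\lmin x^2/2$. Let $\chi=\rho/(1+\rho)=(1-1/\kappa)/2$.

\emph{Step 1: answering one query.}
Suppose that the candidates for the current minimizer form the interval $I=[c-R,c+R]$, and that the query is $x\le c$. The case $x>c$ is symmetric. Let $D=c+R-x\ge R$, answer $-\lmin D$, and keep $I'=[c+R/\kappa,c+R]$, which has half-width $\chi R$. Every $s\in I'$ satisfies $D/\kappa\le s-x\le D$. So the answer is the gradient at $x$ of a quadratic with minimizer $s$ and curvature $\lmin D/(s-x)\in[\lmin,\lmax]$. The error is at least $R/\kappa$.

\emph{Step 2: a family of models.}
For a monic real polynomial $p$ of degree $m$, write $p(z)^2=\sum_{i=0}^{2m}c_i(p)z^i$. For $p=z^m-1$, the inequality
\[
  r^{2m}/\chi+\sum_{i=1}^{2m-1}|c_i(p)|r^i<c_0(p)
\]
reads $(1+1/\rho)r^{2m}+2r^m<1$, which is \eqref{eq:lower}. Take $a<1$ close to $1$ and a small open neighborhood $\mathcal P$ of $z^m-a$ among such polynomials. By continuity, all $p\in\mathcal P$ have their roots in the open unit disc, and there are constants with $c_0(p)\ge\underline c_0$ and $|c_i(p)|\le\bar c_i$ on $\mathcal P$ such that
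\begin{equation}\label{eq:margin}
  \underline c_0-\sum_{i=1}^{2m-1}\bar c_ir^i\ge r^{2m}/\chi .
\end{equation}

Let $\Omega\subset\R^{2m}$ be the set of windows $(s_0,\dots,s_{2m-1})$ for which $\bm H=[s_{i+j}]_{i,j=0}^{m-1}$ is invertible and $\bm d=-\bm H^{-1}(s_m,\dots,s_{2m-1})^\top$ defines a polynomial $p=z^m+\sum_id_iz^i\in\mathcal P$. This set is open. It is nonempty, because the solution of a recurrence in $\mathcal P$ with first $m$ terms $0,\dots,0,1$ has an invertible $\bm H$.

Extend each window in $\Omega$ to a sequence by its recurrence, and let $G:\Omega\to\R$ be the smooth function giving $s_{2m}$. The shifted window $(s_1,\dots,s_{2m})$ lies in $\Omega$ with the same $p$. Indeed, shifting multiplies $\bm H$ by the companion matrix of $p$, which is invertible since $p(0)^2=c_0(p)>0$.

Let $z$ act as the forward shift, and let a dot denote a directional derivative with respect to the window. Differentiating $p(z)s=0$ gives $p(z)\dot s+\dot p(z)s=0$. Applying $p(z)$ again gives $p(z)^2\dot s=0$. Therefore
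\begin{equation}\label{eq:derivative}
  \partial G/\partial s_i=-c_i(p),\qquad 0\le i<2m .
\end{equation}

\emph{Step 3: the adversary.}
We construct intervals $I_k$ of half-width $\omega r^k/\chi$. At time $k$, Step~1 produces $I_k'\subset I_k$ of half-width $\omega r^k$. For small $\omega>0$ we can choose the first $2m$ intervals with $I_0\times\dots\times I_{2m-1}\subset\Omega$.

Suppose that the box $\mathcal B_k=I_k'\times\dots\times I_{k+2m-1}'$ has been constructed and lies in $\Omega$. Center $I_{k+2m}$ at the value of $G$ at the center of $\mathcal B_k$. Fix any values of the last $2m-1$ coordinates in $\mathcal B_k$, and set the first coordinate to either endpoint of $I_k'$. By \eqref{eq:margin}, \eqref{eq:derivative} and the mean value theorem, the two resulting values of $G$ lie on opposite sides of the center of $I_{k+2m}$, at distance at least $\omega r^{k+2m}/\chi$. So $G$ takes every value in $I_{k+2m}$ as the first coordinate ranges over $I_k'$. Hence every point of $\mathcal B_{k+1}$ is the shift of a point of $\mathcal B_k$. In particular $\mathcal B_{k+1}\subset\Omega$, and the construction continues.

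The points of $\mathcal B_0$ whose first $k$ shifts lie in $\mathcal B_1,\dots,\mathcal B_k$ form nested nonempty compact sets. A point in their intersection gives a solution of one recurrence in $\mathcal P$ with $s_k\in I_k'$ for all $k$. Take $x_k^*=s_k$, with the curvatures of Step~1. This fixed problem produces exactly the answers given, and $|x_k-x_k^*|\ge\omega r^k/(\chi\kappa)$ for all $k$.
\end{proof}

\begin{proof}[Proof of (ii)]
The minimizer is constant on each residue class modulo $m$. For each class we maintain a sphere of candidates $\{\bm c+R\bv:\bv\in\mathcal V,\ \norm{\bv}=1\}$, where $\mathcal V$ is a subspace. Initially $\bm c=\bm0$, $R=1$ and $\mathcal V=\R^n$.

Given a query $\x$ in this class, choose a unit vector $\bu\in\mathcal V$ orthogonal to $\x-\bm c$. Keep the subsphere with
\[
  \bm c'=\bm c+R\sqrt{1-\rho^2}\,\bu,\qquad R'=\rho R,\qquad \mathcal V'=\mathcal V\cap\{\x-\bm c,\bu\}^\perp .
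\]
The dimension drops by at most two, so the spheres remain nonempty up to time $K$. Let $\e_0=\x-\bm c'$, and answer $\g$ with $h\g=\e_0/(1-\rho^2)$. For a remaining candidate, the error is $\e=\e_0-\rho R\bv$ with $\bv\perp\e_0$, and $\norm{\e_0}^2\ge(1-\rho^2)R^2$. Hence $\norm{\e}\ge R$ and
\[
  \norm{\e-h\g}^2=\frac{\rho^4\norm{\e_0}^2}{(1-\rho^2)^2}+\rho^2R^2\le\frac{\rho^2\norm{\e_0}^2}{(1-\rho^2)^2}=\rho^2\norm{h\g}^2 .
\]
This is \eqref{eq:sector}, which can be written as $\norm{\g-\frac{\lmax+\lmin}2\e}\le\frac{\lmax-\lmin}2\norm{\e}$. So there is a symmetric matrix $\bm P$, a multiple of a reflection or of $\I$, with $\norm{\bm P}\le\frac{\lmax-\lmin}2$ and $\bm P\e=\g-\frac{\lmax+\lmin}2\e$.

After time $K$, select one remaining candidate in each class. Take $\bm A_k=\frac{\lmax+\lmin}2\I+\bm P$ with the corresponding $\bm P$ for $k\le K$, and $\bm A_k=\lmin\I$ afterwards. This problem produces the answers given, and $R=\rho^{\lfloor k/m\rfloor}$ at time $k$.
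\end{proof}

To summarize, consider all problems satisfying Assumptions~\ref{as:cost} and~\ref{as:model} with a marginally stable model of order $m$ and $\sup_k\norm{\x_k^*}\le1$. Let $r_{\rm opt}$ be the infimum of the rates $r$ for which some deterministic algorithm guarantees $\norm{\x_k-\x_k^*}\le cr^k$ on this class, with $c$ independent of the problem and of $n$. Proposition~\ref{pr:main}(ii) with zero initial decisions, together with Proposition~\ref{pr:lower}, gives
\begin{equation}\label{eq:sandwich}
  \max\Big\{\rho,\ \frac{\sqrt\rho}{\sqrt\rho+\sqrt{1+2\rho}}\Big\}\le r_{\rm opt}^{\,m}\le\sqrt\rho .
\end{equation}
Thus $r_{\rm opt}/\rho^{1/(2m)}\to1$ as $\kappa\to1$, and $\log(1/r_{\rm opt})$ is determined within a factor of two for every $\kappa$.

If the model is known, one can instead play $\x_k=\Ph_k\bt$. The rescaled signals then satisfy $\eps_k=(S\w)_k$, so Lemma~\ref{le:sector} and \eqref{eq:gain} bound their energy as soon as $\rho\gamma<1$. Every rate above $\rho^{1/m}$ is then attainable. For $\kappa\le1.8$ we have $\rho^2+3\rho<1$, so the second term of the maximum in \eqref{eq:sandwich} is strictly larger than $\rho$. In this range, not knowing the model slows down every deterministic algorithm. The reason is visible in \eqref{eq:derivative}: perturbations of a trajectory with unknown model obey the recurrence $B_D^2$, which has order $2m$.

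\section{Conclusions and Future Work}

A minimizer driven by an unknown marginally stable linear model can be tracked at a linear rate for arbitrary smooth strongly convex costs. Neither excitation nor the order of the model is needed. The rate $\rho^{1/(2m)}$ is asymptotically exact as $\kappa\to1$, and its exponent is within a factor of two of the optimal dimension-free exponent in general.

Some questions remain. The gap in \eqref{eq:sandwich} is open for each fixed $\kappa$. The constant \eqref{eq:constant} is very large, the analysis assumes exact arithmetic, and we have not studied the transient numerically. Finally, our model concerns the minimizer. When a linear exosystem enters the cost nonlinearly, as in the time-varying Hessian experiment of \citet{simbo}, the minimizer generally satisfies no finite recurrence. Proposition~\ref{pr:robust} then bounds the error but does not give exact tracking.

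\begin{thebibliography}{99}

\bibitem[Bastianello et~al.(2024)]{bastianello}
N.~Bastianello, R.~Carli, and S.~Zampieri (2024). Internal model-based online optimization. \emph{IEEE Transactions on Automatic Control}, 69, 689--696.

\bibitem[Elia and Mitter(2001)]{elia}
N.~Elia and S.~K. Mitter (2001). Stabilization of linear systems with limited information. \emph{IEEE Transactions on Automatic Control}, 46, 1384--1400.

\bibitem[Fu and Xie(2005)]{fu}
M.~Fu and L.~Xie (2005). The sector bound approach to quantized feedback control. \emph{IEEE Transactions on Automatic Control}, 50, 1698--1711.

\bibitem[Ghai et~al.(2020)]{ghai}
U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang (2020). No-regret prediction in marginally stable systems. arXiv:2002.02064.

\bibitem[Guille-Escuret et~al.(2022)]{guille}
C.~Guille-Escuret, A.~Ibrahim, B.~Goujaud, and I.~Mitliagkas (2022). Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342.

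\bibitem[Ioannou and Tsakalis(1986)]{ioannou}
P.~A. Ioannou and K.~S. Tsakalis (1986). A robust direct adaptive controller. \emph{IEEE Transactions on Automatic Control}, 31, 1033--1043.

\bibitem[Lachance et~al.(1979)]{lachance}
M.~Lachance, E.~B. Saff, and R.~S. Varga (1979). Inequalities for polynomials with a prescribed zero. \emph{Mathematische Zeitschrift}, 168, 105--116.

\bibitem[Lai and Wei(1982)]{lai}
T.~L. Lai and C.~Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 154--166.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Pai and Zheng(2026)]{pai}
C.-F. Pai and Y.~Zheng (2026). Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.

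\bibitem[Ran-Milo et~al.(2026)]{ranmilo}
Y.~Ran-Milo, A.~Assos, and E.~Hazan (2026). A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.

\bibitem[Simonetto et~al.(2020)]{simonetto}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis (2020). Time-varying convex optimization: Time-structured algorithms and applications. \emph{Proceedings of the IEEE}, 108, 2032--2048.

\bibitem[Tripathi et~al.(2025)]{tripathi25}
S.~Tripathi, A.~A. Al~Makdah, and F.~Pasqualetti (2025). Online optimization with unknown time-varying parameters. arXiv:2503.14898.

\bibitem[Tripathi et~al.(2026)]{tripathi26}
S.~Tripathi, F.~Pasqualetti, and M.~Raissi (2026). Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251.

\bibitem[Tsiamis and Pappas(2023)]{tsiamis}
A.~Tsiamis and G.~J. Pappas (2023). Online learning of the Kalman filter with logarithmic regret. \emph{IEEE Transactions on Automatic Control}, 68, 2774--2789.

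\bibitem[Van~Scoy and Bianchin(2025)]{vanscoy25}
B.~Van~Scoy and G.~Bianchin (2025). Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512.

\bibitem[Van~Scoy and Bianchin(2026)]{vanscoy26}
B.~Van~Scoy and G.~Bianchin (2026). Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926.

\bibitem[van Weerelt et~al.(2025)]{simbo}
W.~J.~A. van Weerelt, L.~Zhang, S.~Zhang, and N.~Bastianello (2025). Self-identifying internal model-based online optimization. arXiv:2511.20411.

\bibitem[Wu et~al.(2025)]{wu}
A.~X. Wu, I.~R. Petersen, and I.~Shames (2025). A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. arXiv:2508.21335.

\end{thebibliography}
\end{document}
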